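# On the Depth Horizon of Beamforming with Many Sources in a Spherical Head

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistency theorems for beamformers in magnetoencephalography assume that the active sources are separable. We determine when many sources cease to be separable in the spherical head model. The head is surrounded by $n$ radial magnetometers. A Poisson number of dipoles, with mean $\kappa(\log n)^2$, is placed independently in a spherical shell, with uniform directions, uniform tangential orientations and any bounded positive density of depths. The amplitudes and the sensor noise are independent, Gaussian and white in time, with variances of order one. We find the exact exponent of $n$ in the signal-to-interference-plus-noise ratio of every source, and in the power map at every location and orientation. For $\kappa$ below an explicit constant, every time-course can be recovered. For larger $\kappa$, a horizon appears at an explicit depth. Given $n^{1+\alpha}$ time instants for some $\alpha>0$, thresholding the synthetic aperture magnetometry map at a small power of $n$ finds and reconstructs every source lying a fixed distance above the horizon, with no spurious cluster. For all but a vanishing fraction of the sources below the horizon, no estimator of the time-course asymptotically improves on zero, even if it knows all source locations and the recording is arbitrarily long.

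*Keywords:* MEG neuroimaging, beamforming, source interference, sure screening, phase transition, harmonic polynomials

## 1. Introduction

Consider $n$ sensors that record, at $J$ time instants, the vector

$$
\mathbf Y(t)=\sum_{i=1}^k\mathbf x_i\beta_i(t)+\boldsymbol\varepsilon(t). \tag{1}
$$

Here $\beta_i(t)$ is the time-course of the $i$-th neural source and $\boldsymbol\varepsilon(t)$ is sensor noise. The lead field vector $\mathbf x_i$ is determined by the unknown location and orientation of the source. In magnetoencephalography (MEG), model (1) is commonly analyzed by minimum-variance beamforming (van Veen et al., 1997; Robinson and Vrba, 1998). For each candidate source, one finds the linear filter that passes it with unit gain and has the least output variance. The normalized output gives the synthetic aperture magnetometry (SAM) index, which is mapped over the brain and thresholded.

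Zhang (2015) asked when this procedure breaks down in the presence of multiple sources, and how the answer depends on $n$ and $J$. For two sources with lead field coherence $\rho_{12}$, he identified $\psi_n=n(1-\rho_{12}^2)$ as the governing quantity. When $\psi_n\to\infty$ and $J/(n^2\log n)\to\infty$, he proved a sure screening property in the sense of Fan and Lv (2008). Zhang et al. (2014) and Zhang and Liu (2015) allow more sources, under conditions on the coherences that make the sources separable. These results do not say how many physical sources can be separable at once. The large-system theory of Tse and Hanly (1999) allows $k$ proportional to $n$, but concerns vectors $\mathbf x_i$ with independent entries, whereas lead fields are smooth.

Two observations suggest that the physical limit is far below $n$. First, few spatial frequencies of a neural field rise above the noise (Taulu and Kajola, 2005; Iivanainen et al., 2020). In a sphere, counting them gives a number of order $(\log n)^2$. This count does not show that so many sources can be separated, nor which ones. Second, Krishnaswamy et al. (2017) showed numerically that distributed cortical currents can imitate a deep source, and that the two can be distinguished when the cortical activity is sparse. This raises the question of how sparse it must be for a source at a given depth.

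We answer these questions for the spherical head with full sensor coverage, when the sources are independent white Gaussian processes placed according to a rotation-invariant Poisson law in a shell. Put the sensors at radius 1, and let $N(a,s)$ be the expected number of sources with radii between $a$ and $s$. When the total is of order $(\log n)^2$, the dividing line for recovering a time-course at radius $a$ is

$$
2\int_a^1\sqrt{N(a,s)}\,\frac{ds}{s}=\log n. \tag{2}
$$

We call the solution of (2) the *horizon*. At any fixed distance above it, SAM finds and reconstructs every source at a polynomial rate once $J\ge n^{1+\alpha}$. Below it, almost all time-courses are lost to every estimator, for every $J$. We also determine the whole power map up to a factor $n^{o(1)}$, uniformly over the continuum of locations and orientations. No separation or coherence condition is assumed.

The proofs identify a filter with a harmonic function. We show that cancelling $N$ random dipoles inside radius $s$ forces this function to grow at that radius like a polynomial of degree $\sqrt N$, and that this growth suffices. Equation (2) is thus an analogue, for harmonic functions in three dimensions, of Jensen's formula for the zeros of an analytic function.

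Section 2 describes the model and the procedure. Section 3 states the theory, and Section 4 applies it to the choice of threshold and the number of sources. Section 5 gives an example and Section 6 discusses the limitations. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Source and sensor model

The head is a spherically symmetric conductor inside the unit ball. The sensors measure the radial magnetic field at points $y_1,\dots,y_n$ of the unit sphere. Radial dipoles are silent, so we consider a unit orientation $\eta$ perpendicular to the location $r$. We encode the dipole as $g=(r,v)$ with $v=r\times\eta$, so that $v\perp r$ and $|v|=|r|$. Up to a physical constant, its lead field vector is (Sarvas, 1987)

$$
\mathbf x(g)=\big(v\cdot\nabla_r|y_m-r|^{-1}\big)_{1\le m\le n}. \tag{3}
$$

Fix $0<\rho_0<\rho<1$, and let $\Xi$ be the set of dipoles with $\rho_0\le|r|\le\rho$. Rotations act transitively on the dipoles of a given radius, which defines a uniform law on them. The true sources are $g_i=(r_i,v_i)$, with radii $s_i=|r_i|$ and lead fields $\mathbf x_i=\mathbf x(g_i)$.

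**Condition (A1):** Given the sources, all amplitudes $\beta_i(t_j)$ and all noise entries $\varepsilon_m(t_j)$ are independent centered Gaussian variables, with variances $\gamma_i\in[\gamma_-,\gamma_+]$ and $\sigma_0^2$ respectively. The positive constants $\gamma_-,\gamma_+,\sigma_0^2$ are fixed.

**Condition (A2):** The number $k$ is Poisson with mean $\kappa(\log n)^2$, for a fixed $\kappa>0$. Given $k$, the sources are independent and identically distributed. The radius has a fixed distribution function $F$, with a bounded positive density supported on $[\rho_0,\rho]$. Given its radius, a source is uniform.

**Condition (A3):** Every polynomial $p$ of degree at most $(\log n)^2$ satisfies $n^{-1}\sum_m p(y_m)^2\ge\frac12\int p^2$, where the integral is the average over the unit sphere.

Independent uniform sensors satisfy (A3) with probability tending to one. Indeed, the empirical Gram matrix of the relevant spherical harmonics has mean equal to the identity and polylogarithmic size, and its entries have variances at most $n^{-1+o(1)}$.

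### 2.2. SAM index

The sensor covariance and its estimator are

$$
C=\sum_i\gamma_i\mathbf x_i\mathbf x_i^\top+\sigma_0^2I,\qquad \hat C=\frac1J\sum_{j=1}^J\mathbf Y(t_j)\mathbf Y(t_j)^\top .
$$

For $\mathbf x=\mathbf x(g)$, the estimated power, the weight vector and the SAM index are

$$
\hat\gamma(g)=\frac1{\mathbf x^\top\hat C^{-1}\mathbf x},\qquad \hat w(g)=\hat\gamma(g)\hat C^{-1}\mathbf x,\qquad \mathrm{SAM}(g)=\frac{\mathbf x^\top\hat C^{-1}\mathbf x}{\mathbf x^\top\hat C^{-2}\mathbf x}.
$$

Replacing $\hat C$ by $C$ defines $\gamma(g)$, $w(g)$ and $\mathrm{SAM}_0(g)$. The screening set is

$$
D_n(\tau)=\{g\in\Xi:\mathrm{SAM}(g)\ge n^\tau\}.
$$

Its projection on the locations is the set obtained by maximizing the index over orientations and then thresholding.

We measure the localization error by

$$
d(g)=\min_{i,\pm}\big(|r-r_i|+|v\mp v_i|\big).
$$

With the minimizing index and sign, the time-course error is

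$$
\mathrm{MSE}(g)=\frac1J\sum_{j=1}^J\big(\hat w(g)^\top\mathbf Y(t_j)\mp\beta_i(t_j)\big)^2 .
$$

## 3. Filter theory

All limits are as $n\to\infty$. Probabilities refer to both the sources and the data.

### 3.1. Reparametrization by depth

For $\rho_0\le a\le\rho$, let

$$
S(a)=2\sqrt\kappa\int_a^1\sqrt{F(t)-F(a)}\,\frac{dt}{t}.
$$

This function is continuous and strictly decreasing, and $S(\rho)=0$. Define

$$
\kappa_c=\Big(2\int_{\rho_0}^1\sqrt{F(t)}\,\frac{dt}{t}\Big)^{-2},\qquad a_*=\min\{a\in[\rho_0,\rho]:S(a)\le1\},
$$

$$
\varphi(s)=1-2\sqrt\kappa\int_s^1\sqrt{(F(t)-F(a_*))_+}\,\frac{dt}{t}. \tag{4}
$$

If $\kappa<\kappa_c$, then $a_*=\rho_0$ and $\varphi\ge1-\sqrt{\kappa/\kappa_c}>0$. If $\kappa>\kappa_c$, then $a_*>\rho_0$ solves (2), and $\varphi=0$ on $[\rho_0,a_*]$. In all cases $\varphi$ is strictly increasing on $[a_*,1]$.

### 3.2. Identifiability of time-courses

Put $C_{-i}=C-\gamma_i\mathbf x_i\mathbf x_i^\top$. The signal-to-interference-plus-noise ratio of source $i$ is

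$$
\psi_i=\gamma_i\mathbf x_i^\top C_{-i}^{-1}\mathbf x_i .
$$

For two sources with $\|\mathbf x_i\|^2=n$, it equals $\gamma_in(1-\rho_{12}^2)/\sigma_0^2+O(1)$. It therefore extends the quantity used by Zhang (2015).

Let $R_i$ be the least mean squared error, given the sources, of any estimator of $\beta_i(t_j)$. The estimator may use the whole recording, all locations and orientations, and all variances. Under (A1), Gaussian conditioning gives, for every $J$,

$$
R_i=\gamma_i-\gamma_i^2\mathbf x_i^\top C^{-1}\mathbf x_i=\frac{\gamma_i}{1+\psi_i}. \tag{5}
$$

The estimator zero has error $\gamma_i$.

### 3.3. Convergence of sample filters

**Condition (A4):** $J\ge n^{1+\alpha}$ for a fixed $\alpha>0$.

**Proposition 3.1.** *Under (A1)–(A4), $\|C^{-1/2}\hat CC^{-1/2}-I\|=O_p(n^{-\alpha/2})$. Moreover, uniformly in $g\in\Xi$,*

$$
\hat\gamma(g)/\gamma(g)=1+o_p(1),\qquad \mathrm{SAM}(g)^{-1/2}=\mathrm{SAM}_0(g)^{-1/2}+O_p(n^{-\alpha/2}),
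$$

$$
\|C^{1/2}(\hat w(g)-w(g))\|^2=\gamma(g)\,O_p(n^{-\alpha}).
$$

### 3.4. Bounds for filtering errors

The first theorem gives the interference suffered by each source and the shape of the power map.

**Theorem 3.1.** *Under (A1)–(A3), uniformly in $1\le i\le k$ and in $g=(r,v)\in\Xi$,*

$$
\psi_i=n^{\varphi(s_i)+o_p(1)},\qquad \gamma(g)=\frac{n^{o_p(1)}}{1+n^{\varphi(|r|)}d(g)^2}.
$$

*If (A4) also holds, the second formula holds for $\hat\gamma(g)$.*

Thus a source at radius $s>a_*$ produces a peak of width $n^{-\varphi(s)/2+o_p(1)}$. Below the horizon, the exponent zero would still allow partial recovery. The next theorem excludes this for almost all of those sources.

**Theorem 3.2.** *Assume (A1)–(A3).*

*(i) Uniformly in $i$, $R_i=n^{-\varphi(s_i)+o_p(1)}$. Under (A4), also $\mathrm{MSE}(g_i)\le n^{-\min\{\varphi(s_i),\alpha\}+o_p(1)}$ uniformly in $i$.*

*(ii) If $\kappa>\kappa_c$, then for every choice of $J$,*

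$$
\frac1k\sum_{i:\,s_i\le a_*}\Big(1-\frac{R_i}{\gamma_i}\Big)\to0\quad\text{in probability}.
$$

**Corollary 3.1.** *Under (A1)–(A3), for every fixed $0<\theta<1$,*

$$
\frac{\#\{i:R_i\le\theta\gamma_i\}}{(\log n)^2}\to\kappa(1-F(a_*))\quad\text{in probability}.
$$

*The limit equals $\kappa$ exactly when $\kappa\le\kappa_c$. It is at most $(2\log(1/\rho))^{-2}$, and it tends to this value as $\kappa\to\infty$.*

**Remark 3.1.** The horizon is caused by interference. Every dipole in $\Xi$ has $\|\mathbf x(g)\|^2$ of order $n$, so in isolation it would be recovered with error of order $1/n$. The masking is also one-sided: equation (2) involves only the sources above radius $a$.

The third theorem concerns the procedure as it is used, with no knowledge of the number or the locations of the sources.

**Theorem 3.3.** *Assume (A1)–(A4), and fix $0<\tau<\min\{\alpha,1\}$. For every $\epsilon>0$, the following hold with probability tending to one.*

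*(i) $D_n(\tau)$ contains every source $g_i$ with $\varphi(s_i)\ge\tau+\epsilon$.*

*(ii) Every $g=(r,v)\in D_n(\tau)$ satisfies*

$$
\varphi(|r|)\ge\tau-\epsilon,\qquad d(g)^2\le n^{-\varphi(|r|)-\tau+\epsilon},\qquad \mathrm{MSE}(g)\le n^{-\tau+\epsilon}.
$$

**Remark 3.2.** Since $\tau$ may be arbitrarily small, SAM reaches every radius above the horizon. By Theorem 3.2(ii), no method recovers a positive fraction of the time-courses below it. In this model, the breakdown of the beamformer therefore coincides with the limit of time-course recovery itself.

## 4. Choice of threshold in mapping

Theorem 3.3 shows that the threshold selects a depth. Every admissible $\tau$ excludes spurious sources, and no estimate of $\sigma_0^2$ is needed.

This also gives an estimator of the number of sources, a problem left open by Zhang (2015). Link two locations of $D_n(\tau)$ when their distance is at most $(\log n)^{-3}$, and let $\hat k(\tau)$ be the number of resulting clusters.

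**Corollary 4.1.** *Assume the conditions of Theorem 3.3. If $\tau<1-\sqrt{\kappa/\kappa_c}$, then $P(\hat k(\tau)=k)\to1$. For every $\kappa$,*

$$
\frac{\hat k(\tau)}{(\log n)^2}\to\kappa\int\mathbf 1\{\varphi(s)>\tau\}\,dF(s)\quad\text{in probability}.
$$

*As $\tau\downarrow0$, this limit tends to the limit in Corollary 3.1.*

## 5. Numerical illustration

Suppose that the logarithm of the radius is uniform, and put $W=\log(\rho/\rho_0)$. With $h=\log(\rho/a)$, direct integration gives

$$
S(a)=2\sqrt{\frac{\kappa h}{W}}\Big(\log\frac1\rho+\frac{2h}{3}\Big),\qquad \kappa_c=\frac14\Big(\log\frac1\rho+\frac{2W}3\Big)^{-2}.
$$

For $\kappa\ge\kappa_c$ and $a_*\le s\le\rho$, we have $\varphi(s)=\frac43\sqrt{\kappa/W}\,(\log(s/a_*))^{3/2}$. Table 1 evaluates these limiting formulas; it is not a simulation.

*Table 1: The horizon for $\rho_0=0.25$ and $\rho=0.75$. Counts are in units of $(\log n)^2$.*

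| Active sources $\kappa$ | 0.24 | 0.87 | 2.18 | 6.46 | 35.8 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Horizon $a_*$ | 0.25 | 0.40 | 0.50 | 0.60 | 0.70 | 0.75 |
| Recoverable sources | 0.24 | 0.50 | 0.80 | 1.31 | 2.25 | 3.02 |

Counting the spherical harmonics above the noise level gives the last value, 3.02. In this example, deep sources begin to be lost at less than one twelfth of that count.

## 6. Discussion and conclusion

Under our conditions, beamforming begins to break down at $\kappa_c(\log n)^2$ sources, and the breakdown then advances outward along a sharp front. The spatial and temporal dimensions play different roles. The number of sensors sets the position of the front, and only through its logarithm. Slightly more than $n$ time instants suffice to reach the front, and further observations cannot move it.

The results have several limitations. The constants depend on spherical symmetry and on full sensor coverage, and we have not treated folded cortical surfaces or partial helmets. The asymptotic parameter is $\log n$, so the error factors may be substantial for present instruments. Condition (A1) is stronger than the mixing assumptions of Zhang (2015), and it matters in Theorem 3.2(ii), because sources with different temporal spectra can be separated by other means. Finally, that impossibility result concerns time-courses. It does not rule out estimating deep locations or powers by methods other than beamforming.

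## Appendix

Put $L=\frac12\log n$. The letters $K$ and $c$ denote positive constants that may change from line to line. The abbreviation w.h.p. means with probability tending to one. We write $A\lesssim B$ if, for each $\epsilon>0$, w.h.p. $A\le e^{\epsilon L}B$ simultaneously for all values of the free variables (indices, dipoles, radii, polynomials and filters). In particular $k\lesssim1$.

We use four published results.

* **Harris inequality** (Last and Penrose, 2017, Theorem 20.4). Increasing events of a Poisson process are positively correlated.
* **Mecke formula** (ibid., Theorem 4.1). For a Poisson process $X$ with diffuse intensity $\mu$ and for $f\ge0$, $E\sum_{g\in X}f(g,X\setminus\{g\})=\int Ef(g,X)\,\mu(dg)$.
* **Cartan estimate** (Levin, 1964, Chapter I, Theorem 11). Suppose $f$ is holomorphic with $|f|\le M$ on $|z|\le2eR$, that $f(0)=1$, and that $0<\theta<1$. Then $\log|f|\ge-(2+\log(3e/(2\theta)))\log M$ on $|z|\le R$, outside discs whose radii sum to at most $4\theta R$.
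* **Remez inequality** (Borwein and Erdélyi, 1995, Theorem 5.1.2). If a real trigonometric polynomial of degree $l$ is bounded in modulus by 1 outside a subset of the circle of length $\delta\le\pi/2$, then it is bounded by $e^{4l\delta}$ everywhere.

Let $l_{\max}=\lceil L^2\rceil$. Let $\mathcal P$ be the space of real harmonic polynomials $u=\sum_{l=1}^{l_{\max}}u_l$ on $\mathbb R^3$, where $u_l$ is homogeneous of degree $l$. The component of degree $l$ has dimension $2l+1$. For an interval $I$, let $\mathcal P_I$ be the subspace with degrees in $I$.

Write $\ell_g(u)=v\cdot\nabla u(r)$ and $\ell_i=\ell_{g_i}$. Let $\|u\|_s^2$ be the average of $|\ell_g(u)|^2$ over the dipoles of radius $s$. Then

$$
\|u\|_s^2=\frac12\sum_l l(l+1)s^{2l}\int u_l^2 . \tag{6}
$$

Hence $\log\|u\|_s$ is increasing and convex in $\log s$. By rotation invariance, the squared norm of $\ell_g$ with respect to $\|\cdot\|_{|r|}$ equals $\dim\mathcal P$, so

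$$
|\ell_g(u)|\le(l_{\max}+1)\|u\|_{|r|}. \tag{7}
$$

On the ball of radius $|r|+L^{-2}$ we have $|u|\le L^K\|u\|_{|r|}$. Markov's polynomial inequality gives the same type of bound for the first and second derivatives. Therefore

$$
|\ell_g(u)-\ell_{g'}(u)|\le L^K\big(|r-r'|+|v-v'|\big)\|u\|_{|r|}\quad\text{if }|r-r'|\le L^{-2}. \tag{8}
$$

**Lemma 6.1.** *Under (A3), for large $n$, there is a linear map $w\mapsto u_w$ from $\mathbb R^n$ to $\mathcal P$ such that*

$$
\|u_w\|_1\le L^Ke^L\|w\|,\qquad \sup_{g\in\Xi}|w^\top\mathbf x(g)-\ell_g(u_w)|\le n^{-10}\|w\|.
$$

*Every $u\in\mathcal P$ equals $u_w$ for some $w$ with $\|w\|\le L^Ke^{-L}\|u\|_1$.*

**Proof.** Let $e_{l\mu}$ be real solid harmonics, orthonormal on the unit sphere. For $|r|<|y|=1$,

$$
|y-r|^{-1}=\sum_{l,\mu}(2l+1)^{-1}e_{l\mu}(y)e_{l\mu}(r).
$$

Let $u_w$ be the part of $\sum_mw_m|y_m-r|^{-1}$ with degrees $1,\dots,l_{\max}$. By (3), the omitted terms contribute at most $K\sqrt n\|w\|\sum_{l>l_{\max}}l^2\rho^l\le n^{-10}\|w\|$ to $w^\top\mathbf x(g)$.

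The matrix $(e_{l\mu}(y_m))$ with $1\le l\le l_{\max}$ has norm at most $(l_{\max}+1)\sqrt n$. By (A3), the Gram matrix of these sampled harmonics is at least $(n/2)I$. Together with (6), these bounds give the other two assertions. ∎

In the next three lemmas, $\nu$ is any nonzero finite rotation-invariant measure on $\Xi$ for which $G(s)=\nu\{|r|\le s\}$ is continuous. The process $X=\{g_i\}$ is Poisson with intensity $L^2\nu$, and

$$
\Phi(s)=-\int_s^1\sqrt{G(t)}\,\frac{dt}t .
$$

The interval $[\rho_0,\rho]$ may be any compact subinterval of $(0,1)$.

The first of these lemmas uses the square-root trick of percolation (Grimmett, 1999). Kudekar et al. (2017) used symmetry and monotonicity in a related way to attain a counting bound in coding theory.

**Lemma 6.2.** *Fix $A,\epsilon>0$, and let $I\subset[1,AL]$ satisfy $\dim\mathcal P_I\ge(G(1)+\epsilon)L^2$. W.h.p., every $g_i\in X$ has a polynomial $p_i\in\mathcal P_I$ with $\ell_j(p_i)=\delta_{ij}$ for all $j$ and $\|p_i\|_{s_i}\le\exp(K\log^3L)$.*

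**Proof.** Fix a radius $s$. Let $V$ be the subspace of $\mathcal P_I$ annihilated by all the $\ell_j$. For $p\in\mathcal P_I$, define on the unit sphere

$$
f_p(\xi)=|s\xi\times\nabla p(s\xi)|^2 .
$$

This is a polynomial of degree at most $2AL$. For a dipole at $s\xi$, we have $\ell_g(p)^2=f_p(\xi)\cos^2\vartheta$, where $\vartheta$ is the angle between $v$ and the tangential gradient of $p$.

Let $\delta=(\log L)/L$. For a spherical cap $U$ of radius $\delta$, let $E_U$ be the event that $\sup_Uf_p\le\frac12\sup f_p$ for all $p\in V$. Adding points shrinks $V$, so $E_U$ is increasing. Its probability does not depend on the center of $U$.

Cover the sphere by at most $K\delta^{-2}$ caps. If all their events occur, then $f_p=0$ for every $p\in V$. This forces $V=\{0\}$ and $|X|\ge\dim\mathcal P_I$. The Harris inequality and the Poisson tail bound give

$$
P(E_U)^{K\delta^{-2}}\le e^{-cL^2},\qquad\text{so}\qquad P(E_U)\le e^{-c\log^2L}.
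$$

Outside $E_U$, choose $p\in V$ and $\xi_0\in U$ with $\sup f_p=1$ and $f_p(\xi_0)>\frac12$. Then $\|p\|_s\le1$. On each great circle through $\xi_0$, $f_p$ is a trigonometric polynomial of degree at most $2AL$, bounded by 1. It is therefore bounded by $e^{8eAL\delta}=L^{8eA}$ on the complex disc of radius $4e\delta$ about $\xi_0$.

Apply the Cartan estimate to $f_p/f_p(\xi_0)$ with $R=2\delta$ and $\theta=e^{-\log^2L}$, and integrate in polar coordinates about $\xi_0$. We obtain $f_p\ge\exp(-K\log^3L)$ outside a fraction $K\theta$ of $U$. Also $|\cos\vartheta|\ge\theta$ outside a fraction $K\theta$ of the orientations.

Call $g$ bad if no nonzero $p\in V$ has $|\ell_g(p)|\ge\exp(-K\log^3L)\|p\|_s$. For large $K$, the expected fraction of bad dipoles located in $sU$ is at most $P(E_U)+K\theta$. By rotation invariance, this bounds the probability that any fixed dipole of radius $s$ is bad. The bound is uniform in $s$. By the Mecke formula, the expected number of points without a suitable $p_i$ is at most $KL^2e^{-c\log^2L}\to0$. ∎

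The next lemma is the analogue of Jensen's formula. Its proof obtains individual errors from increments of a log-determinant, a device familiar in multiuser detection (Tulino and Verdú, 2004).

**Lemma 6.3.** *W.h.p. there are $h_i\in\mathcal P$ with $\ell_j(h_i)=\delta_{ij}$ such that, for $\rho_0\le s\le1$,*

$$
\|h_i\|_s\lesssim e^{L(\Phi(s)-\Phi(s_i))}. \tag{9}
$$

*Moreover, for all $u\in\mathcal P$, all $i$ and all such $s$,*

$$
\|u\|_s\lesssim e^{L\Phi(s)}\Big(\|u\|_1+\max_{j\ne i}e^{-L\Phi(s_j)}|\ell_j(u)|\Big). \tag{10}
$$

**Proof.** Distances and volumes of functionals are taken in the dual of $(\mathcal P,\|\cdot\|_1)$.

*Step 1: interpolation by layers.* Fix $\epsilon>0$ and a partition $\rho_0=b_0<\dots<b_M=\rho$ with mesh at most $\epsilon$. Layer $m$ consists of the points with radii in $(b_{m-1},b_m]$. Put $\lambda(t)=\sqrt{G(b_m)}+\epsilon$ on this interval, and $\lambda(t)=\lambda(\rho)$ for $t>\rho$. Let $\Psi(s)=-\int_s^1\lambda(t)\,dt/t$.

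Apply Lemma 6.2 to the first $m$ layers, with $I=[1,L\lambda(b_m)]$. For $i$ in layer $m$, we obtain $p_i$ with $\ell_j(p_i)=\delta_{ij}$ on these layers. Since $\lambda$ is nondecreasing, (6) gives

$$
\|p_i\|_s\lesssim(s/s_i)^{L\lambda(s_i)}\le e^{L(\Psi(s)-\Psi(s_i))},\qquad s\ge s_i. \tag{11}
$$

Starting from the outermost layer, define

$$
\tilde h_i=p_i-\sum_{j\text{ in later layers}}\ell_j(p_i)\tilde h_j .
$$

Then $\ell_j(\tilde h_i)=\delta_{ij}$ for all $j$. Induction over the $M$ layers, using (7) and (11), gives $\|\tilde h_i\|_1\lesssim e^{-L\Psi(s_i)}$.

Let $h_i$ be the solution of $\ell_j(h_i)=\delta_{ij}$ with least norm $\|\cdot\|_1$. Then $\Delta_i=1/\|h_i\|_1$ is the distance from $\ell_i$ to the span of the other functionals. As $\epsilon\to0$, $\Psi\to\Phi$ uniformly, so

$$
\Delta_i\gtrsim e^{L\Phi(s_i)}. \tag{12}
$$

*Step 2: the volume.* Let $\operatorname{vol}(X)$ be the volume of the parallelepiped spanned by the $\ell_i$, and put $\mathcal E=\int_0^1G(t)^{3/2}\,dt/t$. We claim that

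$$
\log\operatorname{vol}(X)=-\tfrac23\mathcal EL^3+o_p(L^3). \tag{13}
$$

Order the points by increasing radius. The distance from $\ell_i$ to the span of its predecessors is at least $1/\|p_i\|_1$. By (11) and the law of large numbers,

$$
\log\operatorname{vol}(X)\ge L^3\int\lambda(s)\log s\,dG(s)-o_p(L^3).
$$

As $\epsilon\to0$, the integral tends to $\int\sqrt{G(s)}\log s\,dG(s)=-\frac23\mathcal E$.

For the reverse inequality, take an orthonormal basis of $\mathcal P$ consisting of homogeneous polynomials. On a basis element of degree $l$, the functional $\ell_i$ has modulus at most $(l_{\max}+1)s_i^l$. In any subset of the basis, the $i$-th smallest degree is at least $\sqrt i-1$. A product $\prod_is_i^{l_i}$ is largest when smaller degrees are paired with smaller radii. The Cauchy–Binet formula and the expansion of each minor therefore give

$$
\log\operatorname{vol}(X)\le\sum_i\sqrt i\,\log s_i+O_p(L^2\log L).
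$$

With $N(t)=\#\{i:s_i\le t\}$, the sum is at most $-\frac23\int_0^1N(t)^{3/2}\,dt/t$. Since $N/L^2\to G$ uniformly in probability, (13) follows.

*Step 3: (12) is sharp for most points.* Assign the points independently and uniformly to classes $X_1,\dots,X_Q$, where $Q\ge2$ is fixed. Then

$$
\prod_{i\in X_q}\Delta_i\le\frac{\operatorname{vol}(X)}{\operatorname{vol}(X\setminus X_q)} .
$$

The process $X\setminus X_q$ is Poisson, with $G$ replaced by $(1-1/Q)G$. Applying (13) and summing over $q$ gives

$$
\sum_i\log\Delta_i\le-\tfrac23Q\big(1-(1-1/Q)^{3/2}\big)\mathcal EL^3+o_p(L^3).
$$

The coefficient of $\mathcal EL^3$ tends to $-1$ as $Q\to\infty$. On the other hand,

$$
\sum_iL\Phi(s_i)=L^3\int\Phi\,dG+o_p(L^3)=-\mathcal EL^3+o_p(L^3).
$$

Thus the variables $Z_i=L^{-1}\log\Delta_i-\Phi(s_i)$ satisfy $\sum_iZ_i\le o_p(L^2)$, while $\min_iZ_i\ge-o_p(1)$ by (12). For each $\epsilon>0$, it follows that $L^{-2}\#\{i:Z_i>\epsilon\}\to0$ in probability. The convergence also holds in mean, because $|X|/L^2$ is uniformly integrable.

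Let $V\subset\mathcal P$ be the common kernel of the $\ell_i$. Call $g$ exceptional if the norm of $\ell_g$ on $V$ exceeds $e^{L(\Phi(|r|)+\epsilon)}$. This norm is the distance from $\ell_g$ to the span of the $\ell_i$. By the Mecke formula, the $\nu$-measure of the exceptional dipoles tends to zero in mean.

*Step 4: from most dipoles to all.* Define

$$
H(s)=L^{-1}\log\sup\{\|u\|_s:u\in V,\ \|u\|_1=1\}.
$$

This function is increasing and convex in $\log s$, and $H(1)=0$. Fix a point $a$ in the support of $dG$ and a small $\delta>0$. By Step 3, w.h.p. there is a radius $s\in[\rho_0,\rho]$ with $|s-a|<\delta$ at which at most a fraction $\delta$ of the dipoles is exceptional.

Take $u\in V$ with $\|u\|_1=1$. Let $p$ be its part of degree at most $AL$, where $A$ is fixed so that $\rho^A<e^{\Phi(\rho_0)}$. Then $\|u-p\|_s\le\rho^{AL}$. Put $B=e^{L(\Phi(s)+\epsilon)}$. By (7), $|\ell_g(p)|\le2B$ at every nonexceptional dipole of radius $s$. At a point where $f_p>8B^2$, at least half of the orientations violate this bound. Hence such points occupy a fraction at most $2\delta$ of the sphere.

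Take polar coordinates about a maximum point of $f_p$. Averaging over great circles through this point shows that one of them meets $\{f_p>8B^2\}$ in length at most $K\sqrt\delta$. The Remez inequality gives $\|p\|_s^2\le\sup f_p\le8B^2e^{KL\sqrt\delta}$. Therefore

$$
H(s)\le\Phi(s)+\epsilon+K\sqrt\delta+o(1).
$$

Monotonicity and convexity give $H(a)\le H(s)\min\{1,\log a/\log s\}$. Letting $\delta$ and $\epsilon$ tend to zero, we get $H(a)\le\Phi(a)+o_p(1)$ at each point of the support.

Below the support, $\Phi$ is constant. On each gap of the support, including the last gap up to 1, it is affine in $\log s$. Monotonicity and convexity therefore extend the bound to every $a\in[\rho_0,1]$. It is uniform in $a$, since $H$ is monotone and $\Phi$ is continuous.

*Step 5: conclusion.* Apply Step 4 to each of the processes $X\setminus X_q$, and let $Q\to\infty$. We obtain $\|u\|_s\lesssim e^{L\Phi(s)}\|u\|_1$ for every $u$ annihilated by all but at most one of the $\ell_j$. With (12), this gives (9). Applying it to $u-\sum_{j\ne i}\ell_j(u)h_j$ and using (9) gives (10). ∎

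The next lemma shows that the lead fields of the sources cannot combine to imitate an additional dipole, beyond the loss described by $\Phi$.

**Lemma 6.4.** *Suppose that $G$ is Lipschitz, and compute $d(g)$ from the points of $X$. Then, for all $g=(r,v)\in\Xi$,*

$$
\sup\{|\ell_g(u)|:u\in\mathcal P,\ \|u\|_1=1,\ \ell_j(u)=0\text{ for all }j\}\gtrsim d(g)\,e^{L\Phi(|r|)}.
$$

**Proof.** We construct a polynomial concentrated near $r$ and then cancel its small values at the sources.

*Step 1: preparation.* The expected number of pairs of source locations within distance $L^{-2}$ is $O(L^4L^{-6})$. So w.h.p. there is no such pair. Hence at most one index $i$ satisfies $|r-r_i|\le L^{-3}$. We call it the companion of $g$.

If there is a companion, put $\Delta=|r-r_i|+\min_\pm|v\pm v_i|$ and $\Lambda=\ell_g-\omega\ell_i$, where $\omega$ is an arbitrary real number. Otherwise put $\Delta=1$ and $\Lambda=\ell_g$. In both cases $d(g)\le4\Delta$, and we may assume $\Delta>0$.

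The supremum in the lemma is the distance from $\ell_g$ to the span of the $\ell_j$. It is thus enough to find, for each $\omega$, a polynomial $u$ that is annihilated by every source other than the companion and has a large ratio $|\Lambda(u)|/\|u\|_1$. We allow complex $u$ and take a real or imaginary part at the end.

Fix $0<\epsilon<1$. Choose $\delta_1>0$ so that every shell of logarithmic width $4\delta_1$ has $\nu$-measure at most $\epsilon^2$. Let $\delta_0$ be a sufficiently small multiple of $\epsilon\delta_1$. By a finite covering, we may restrict $a=|r|$ to a fixed interval $[a_0,a_1]$ with $0<\log(a_1/a_0)\le\delta_0$. Put $\lambda=\sqrt{G(a_0)}$.

Add to $X$ an independent rotation-invariant Poisson process with radii uniform on $[a_0,a_1]$ and mean size $((\lambda+7\epsilon)^2-\lambda^2)L^2$. Let $\Phi^+$ and $h_j$ be given by Lemma 6.3 for the enlarged process. Then $|\Phi^+-\Phi|\le7\epsilon\log(1/\rho_0)$. As a function of $\log s$, $\Phi^+$ has slope at most $\lambda$ below $a_0$ and at least $\lambda+7\epsilon$ above $a_1$. Consequently, if $\lambda+\epsilon\le l/L\le\lambda+6\epsilon$, then

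$$
(s/a)^l\le\exp\big\{L\big(\Phi^+(s)-\Phi^+(a)-\epsilon|\log(s/a)|+\epsilon\delta_1/2\big)\big\}. \tag{14}
$$

Let $X_0$ consist of the points of $X$ with $|\log(s_j/a_0)|\le2\delta_1$. It contains the companion, if there is one. Apply Lemma 6.2 to $X_0$ with each of the intervals

$$
I_-=[(\lambda+\epsilon)L,(\lambda+2\epsilon)L],\qquad I_+=[(\lambda+5\epsilon)L,(\lambda+6\epsilon)L].
$$

Both spaces have dimension at least $2\epsilon^2L^2$ for large $L$. Denote the resulting polynomials by $p_j^-$ and $p_j^+$.

*Step 2: a concentrated polynomial.* Let $e_1=r/a$. For a unit vector $e_2\perp e_1$, define the complex linear form

$$
z(y)=(e_1+\sqrt{-1}\,e_2)\cdot y/a .
$$

Every polynomial in $z(y)$ is harmonic. Also $z(r)=1$ and $|z(y)|\le|y|/a$. Put $z_j=z(r_j)$.

For a given $y$, the inequality $|z(y)|\ge L^{-3}|y|$ fails for a fraction $O(L^{-3})$ of the directions $e_2$. W.h.p. there are $O(L^2)$ sources. We can therefore choose $e_2$ so that this inequality holds for $y=v$, for every $y=r-r_j$, and for $y=v-\omega v_i$ if there is a companion.

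Let $T=\lceil\log^4L\rceil$ and $m=\lfloor\epsilon L/(2T)\rfloor$. Let $\mathcal N$ be the set of indices, other than the companion, such that

$$
|z_j-1|\le6/m\quad\text{and}\quad|\log(s_j/a)|\le T/(\epsilon L).
$$

These sources lie in a box with sides $O(T/L)$, $O(T/L)$ and $O(\sqrt{T/L})$. Every such box is contained in one of $L^K$ deterministic boxes of comparable dimensions. Since $G$ is Lipschitz, each of these has expected count $O(L^2(T/L)^{5/2})\le L^{-1/3}$. A union bound shows that w.h.p. $|\mathcal N|\le\log L$ for all $r$ and $e_2$.

Define

$$
b(z)=z^{l_0}\Big(\frac{1+z+\dots+z^{m-1}}m\Big)^{T}\prod_{j\in\mathcal N}\frac{z-z_j}{1-z_j},\qquad l_0=\lceil(\lambda+3\epsilon)L\rceil .
$$

Then $b(1)=1$, and $|1-z_j|\ge L^{-6}$ for $j\in\mathcal N$. There is thus a number $B=\exp(K\log^2L)$ that bounds the last product on $|z|\le1/\rho_0$, and bounds $|b|$ and $|b'|$ on $|z-1|\le L^{-2}$.

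Let $q(y)=\int_0^{z(y)}b(\zeta)\chi(\zeta)\,d\zeta$, where $\chi$ is chosen below. For any dipole $g'=(r',v')$,

$$
\ell_{g'}(q)=z(v')\,b(z(r'))\,\chi(z(r')).
$$

* If there is no companion, take $\chi=1$. Then $|\Lambda(q)|=|z(v)|\ge\rho_0L^{-3}$.
* If there is a companion and $|r-r_i|\ge\Delta/B^2$, take $\chi(z)=z-z_i$. Then $|\Lambda(q)|=|z(v)||1-z_i|\ge\rho_0L^{-6}\Delta/B^2$.
* If there is a companion and $|r-r_i|<\Delta/B^2$, take $\chi=1$. Since $|v|=|r|$ and $|v_i|=|r_i|$, we have $\Delta\le2|v-\omega v_i|+2|r-r_i|$. Hence $|v-\omega v_i|\ge\Delta/4$. Also $|b(z_i)-1|\le\Delta/(\rho_0B)$. The identity $\Lambda(q)=z(v-\omega v_i)b(z_i)+z(v)(1-b(z_i))$ then gives $|\Lambda(q)|\ge L^{-3}\Delta/16$.

In every case, for large $L$, the degrees of $q$ lie in $[(\lambda+3\epsilon)L,(\lambda+4\epsilon)L]$, and

$$
|\Lambda(q)|\ge\Delta/B^3,\qquad\|q\|_a\le KB. \tag{15}
$$

*Step 3: cancellation.* For $j\in\mathcal N$, we have $\ell_j(q)=0$. For every $j$,

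$$
|\ell_j(q)|\le KB\,(s_j/a)^{l_0}\max\{1,s_j/a\}^{mT}.
$$

If $|z_j-1|>6/m$, summing the geometric series in $b$ improves this bound by a factor $e^{-T}$.

For $j\in X_0$, let $p_j=p_j^+$ if $s_j\ge a$, and $p_j=p_j^-$ otherwise. By (6) and the gaps between the degree intervals,

$$
|\ell_j(q)|\,\|p_j\|_a\le\exp\big(K\log^3L-\epsilon L|\log(s_j/a)|\big),
$$

with the extra factor $e^{-T}$ when $|z_j-1|>6/m$. Let $q_1=\sum\ell_j(q)p_j$, where the sum is over $X_0$ without the companion. The definition of $\mathcal N$ gives $\|q_1\|_a\le e^{-T/2}$.

Next put

$$
q_2=\sum_{j\in X\setminus X_0}\ell_j(q-q_1)h_j .
$$

All degrees of $q-q_1$ satisfy (14), and $|\log(s_j/a)|\ge\delta_1$ outside $X_0$. By (7), (9) and (14),

$$
\|q_2\|_s\lesssim\exp\{L(\Phi^+(s)-\Phi^+(a)-\epsilon\delta_1/2)\}.
$$

The polynomial $u=q-q_1-q_2$ is annihilated by every source other than the companion. The companion annihilates $q_1+q_2$. By (8), or by (7) when there is no companion,

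$$
|\Lambda(q_1+q_2)|\le L^K\Delta\,\|q_1+q_2\|_a\le2L^K\Delta e^{-T/2}.
$$

Comparison with (15) gives $|\Lambda(u)|\gtrsim\Delta$. Finally, (14) at $s=1$ and the bound on $q_2$ give $\|u\|_1\lesssim\exp\{L(-\Phi^+(a)+\epsilon\delta_1/2)\}$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

We now return to the sources of (A2). To study the SAM index, we compare the model with one whose noise variance is increased by $n^\tau$. For $0\le\tau<1$, put

$$
a(\tau)=\min\{a\in[\rho_0,\rho]:S(a)\le1-\tau\},
$$

$$
\varphi_\tau(s)=1-\tau-2\sqrt\kappa\int_s^1\sqrt{(F(t)-F(a(\tau)))_+}\,\frac{dt}t .
$$

Then $\varphi_0=\varphi$, and $\varphi_\tau\ge\varphi_\tau(\rho_0)=(1-\tau-S(\rho_0))_+$. Moreover,

$$
\varphi_\tau(s)<\varphi(s)\quad\text{whenever }\tau>0\text{ and }\varphi(s)>0. \tag{16}
$$

Indeed, $\varphi-\varphi_\tau$ is nondecreasing because $a(\tau)\ge a_*$. If $S(\rho_0)<1$, it is already positive at $\rho_0$. Otherwise it vanishes at $a_*$, and it has a positive derivative beyond $a_*$ because $a(\tau)>a_*$.

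**Lemma 6.5.** *Assume (A1)–(A3), and fix $0\le\tau<1$. For all $w\in\mathbb R^n$, all $i$ and all $s\in[\rho_0,1]$,*

$$
\|u_w\|_s^2\lesssim n^{\varphi_\tau(s)}\,w^\top(C_{-i}+n^\tau I)w .
$$

*The same bound holds for $(w^\top\mathbf x(g))^2$ when $g\in\Xi$ has radius $s$. For $\tau=0$, the added identity matrix may be omitted.*

**Proof.** Normalize the quadratic form to 1. Lemma 6.1 gives $\|u_w\|_1\lesssim e^{(1-\tau)L}$ and $|\ell_j(u_w)|\le K$ for $j\ne i$. The sources above $a(\tau)$ form a Poisson process with

$$
G=4\kappa(F-F(a(\tau)))_+,\qquad\Phi=\varphi_\tau-(1-\tau)\ge-(1-\tau).
$$

Applying (10) to this process proves the first bound. The second follows from (7) and Lemma 6.1. The last assertion holds because $C_{-i}\succeq\sigma_0^2I$. ∎

**Proof of Proposition 3.1.** Given the sources, the vectors $C^{-1/2}\mathbf Y(t_j)$ are independent and standard Gaussian. The singular values of the matrix they form lie within $2\sqrt n$ of $\sqrt J$, with probability at least $1-2e^{-n/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence $M=C^{-1/2}\hat CC^{-1/2}$ satisfies $\|M-I\|=O_p(n^{-\alpha/2})$.

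Let $\xi$ be the unit vector in the direction of $C^{-1/2}\mathbf x(g)$. Then

$$
\frac{\hat\gamma(g)}{\gamma(g)}=\frac1{\xi^\top M^{-1}\xi},\qquad \mathrm{SAM}(g)^{-1/2}=\frac{\|C^{-1/2}M^{-1}\xi\|}{(\xi^\top M^{-1}\xi)^{1/2}},\qquad C^{1/2}\hat w(g)=\frac{\gamma(g)^{1/2}M^{-1}\xi}{\xi^\top M^{-1}\xi}.
$$

The population versions correspond to $M=I$. The assertions follow because $\|C^{-1/2}\|\le1/\sigma_0$. ∎

For the remaining proofs, write $[\mathbf z]^2=\mathbf z^\top C^{-1}\mathbf z$ and $[\mathbf z]_\tau^2=\mathbf z^\top(C+n^\tau I)^{-1}\mathbf z$. The norms $[\cdot]$ and $[\cdot]_0$ are equivalent up to constants. We repeatedly use the identity $\mathbf z^\top A^{-1}\mathbf z=\sup_{w\ne0}(w^\top\mathbf z)^2/(w^\top Aw)$ for positive definite $A$.

**Proof of Theorem 3.1.** *Upper bounds.* Lemma 6.5 gives $\psi_i\lesssim n^{\varphi(s_i)}$. Given $g$, let $g_i$ be its nearest source, and choose the sign of $v$ so that $d(g)=|r-r_i|+|v-v_i|$. If $d(g)\le L^{-2}$, then (8) and Lemmas 6.1 and 6.5 give

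$$
[\mathbf x(g)-\mathbf x_i]_\tau\lesssim(d(g)+n^{-10})\,n^{\varphi_\tau(|r|)/2}. \tag{17}
$$

Since $[\mathbf x_i]_\tau^2\le1/\gamma_i$, it follows that

$$
[\mathbf x(g)]_\tau^2\lesssim1+n^{\varphi_\tau(|r|)}d(g)^2. \tag{18}
$$

If $d(g)>L^{-2}$, then (18) follows directly from Lemma 6.5.

*Lower bounds.* Apply Lemma 6.1 to the linear polynomial $u(y)=v\cdot y/|v|^2$. The resulting filter has $w^\top\mathbf x(g)=1+o(1)$ and $w^\top Cw\lesssim1$. Hence

$$
[\mathbf x(g)]\gtrsim1. \tag{19}
$$

In particular $\psi_i\ge\gamma_i[\mathbf x_i]^2\gtrsim1$, which is the required bound below the horizon.

Now apply Lemmas 6.3 and 6.4 to the sources above $a_*$, for which $\Phi=\varphi-1$. Almost surely, all other sources have $\varphi(s_j)=0$.

For $s_i>a_*$, choose $w$ with $u_w=h_i$ as in Lemma 6.1. By (7) and (9), both $\|w\|$ and $|w^\top\mathbf x_j|$, for $j\ne i$, are $\lesssim e^{-L\varphi(s_i)}$. Also $w^\top\mathbf x_i=1+o_p(1)$. Therefore $\psi_i\gtrsim n^{\varphi(s_i)}$.

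Finally, take a maximizing polynomial in Lemma 6.4 and scale it so that $\|u\|_1=e^L$. By (10), $\|u\|_s\lesssim e^{L\varphi(s)}$. The corresponding filter satisfies

$$
w^\top Cw\lesssim1,\qquad|w^\top\mathbf x(g)|+n^{-9}\gtrsim d(g)\,n^{\varphi(|r|)/2},\qquad|w^\top\mathbf x_j|\le n^{-9}\ \text{ if }s_j>a_*. \tag{20}
$$

Here we used that the distance to a subset of the sources is at least $d(g)$. Together, (18), (19) and (20) prove the formula for $\gamma(g)=[\mathbf x(g)]^{-2}$. Proposition 3.1 transfers it to $\hat\gamma(g)$. ∎

**Proof of Theorem 3.2.** (i) The formula for $R_i$ follows from (5) and Theorem 3.1. Given the sources, the errors $w(g_i)^\top\mathbf Y(t_j)-\beta_i(t_j)$ are independent over $j$ and are centered Gaussian with variance $\gamma_i/\psi_i$. Since $k\lesssim1$, their empirical mean squares are $\lesssim n^{-\varphi(s_i)}$. Also $\gamma(g_i)\lesssim1$ by (19). By Proposition 3.1, replacing $w(g_i)$ by $\hat w(g_i)$ changes the output by a term with empirical mean square $\lesssim n^{-\alpha}$.

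(ii) Fix $\rho_0\le a<a_*$, so that $S(a)>1$. Let $k_a$ be the number of sources above $a$, and let $w$ be a unit vector orthogonal to their lead fields. For this subprocess, $\Phi(a)=-S(a)$. By Lemma 6.1 and (10),

$$
\|u_w\|_a\lesssim e^{L(1-S(a))}+n^{-10}.
$$

By (6) and (7), w.h.p. $\sum_j\gamma_j(w^\top\mathbf x_j)^2\le n^{-c}$ for all such $w$. The matrix $C-\sigma_0^2I$ therefore has at most $k_a$ eigenvalues larger than $n^{-c}$. Its rank is at most $k$. Using (5), we obtain

$$
\sum_i\Big(1-\frac{R_i}{\gamma_i}\Big)=\operatorname{tr}\big((C-\sigma_0^2I)C^{-1}\big)\le k_a+o_p(1).
$$

For fixed $a'>a_*$, part (i) shows that the sources above $a'$ contribute $k_{a'}-o_p(1)$ to this sum. All terms are nonnegative, so the sources below $a_*$ contribute at most $k_a-k_{a'}+o_p(1)$. Divide by $k$, and then let $a\uparrow a_*$ and $a'\downarrow a_*$. ∎

**Proof of Corollary 3.1.** For fixed $\delta>0$, Theorem 3.2(i) shows that w.h.p. every source above $a_*+\delta$ is counted. By Theorem 3.2(ii), only $o_p(k)$ sources below $a_*$ are counted. Letting $\delta\to0$ gives the limit. For the remaining assertions, note that $S(a_*)\le1$ and

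$$
2\sqrt{\kappa(1-F(a_*))}\,\log(1/\rho)\le S(a_*)\le2\sqrt{\kappa(1-F(a_*))}\,\log(1/a_*).
$$

For $\kappa\ge\kappa_c$ we have $S(a_*)=1$, and $a_*\to\rho$ as $\kappa\to\infty$. ∎

**Proof of Theorem 3.3.** We may take $\epsilon<\tau$. The identity $C^{-1}\mathbf x_i=C_{-i}^{-1}\mathbf x_i/(1+\psi_i)$ gives

$$
[\mathbf x_i]^2=\frac{\psi_i}{\gamma_i(1+\psi_i)},\qquad\sigma_0^2\|C^{-1}\mathbf x_i\|^2\le\mathbf x_i^\top C^{-1}C_{-i}C^{-1}\mathbf x_i=\frac{[\mathbf x_i]^2}{1+\psi_i}\lesssim n^{-\varphi(s_i)}. \tag{21}
$$

Hence $\mathrm{SAM}_0(g_i)\ge\sigma_0^2(1+\psi_i)$. Since $\tau<\alpha$, part (i) follows from Theorem 3.1 and Proposition 3.1.

For part (ii), let $g\in D_n(\tau)$, and write $a=|r|$, $d=d(g)$ and $\mathbf x=\mathbf x(g)$. Put $\bar w=C^{-1}\mathbf x/[\mathbf x]$. By Proposition 3.1, w.h.p. every such $g$ satisfies

$$
\|\bar w\|^2=\mathrm{SAM}_0(g)^{-1}\le2n^{-\tau},\qquad\bar w^\top(C+n^\tau I)\bar w\le3. \tag{22}
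$$

*Step 1: $\varphi(a)$ is bounded away from zero.* There is nothing to prove if $\varphi(\rho_0)>0$. Otherwise fix $a_*<a_1<a_2<a_3<a(\tau)$, and suppose that $a\le a_1$. Put $u=u_{\bar w}$. Since $\varphi_\tau(a(\tau))=0$, Lemma 6.5 and (22) give $\|u\|_{a(\tau)}\lesssim1$. Since $\bar w^\top\mathbf x=[\mathbf x]$, (7) and (19) give $\|u\|_a\gtrsim1$.

For a source with $s_j\in[a_2,a_3]$, apply Lemma 6.5 with $\tau=0$ to the filter $C^{-1}\mathbf x_j$, omitting source $j$. By (19) and (21),

$$
(\bar w^\top\mathbf x_j)^2=\frac{(\mathbf x^\top C^{-1}\mathbf x_j)^2}{[\mathbf x]^2}\lesssim n^{\varphi(a)-\varphi(s_j)}\le n^{\varphi(a_1)-\varphi(a_2)}.
$$

Now rescale space by $1/a(\tau)$, and apply (10) to these sources alone. Their function $\Phi$ is nondecreasing and is at most a negative constant at $a/a(\tau)$. We obtain

$$
\|u\|_a\lesssim n^{-c}\|u\|_{a(\tau)}+\max_{j:\,s_j\in[a_2,a_3]}|\ell_j(u)|\lesssim n^{-c}.
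$$

This contradicts $\|u\|_a\gtrsim1$. Thus w.h.p. $\varphi(a)\ge c$ on all of $D_n(\tau)$. By compactness, the gap in (16) is uniform over these radii.

*Step 2: localization.* By (22), $[\mathbf x]^2\le3[\mathbf x]_\tau^2$. Theorem 3.1 and (18) give

$$
1+n^{\varphi(a)}d^2\lesssim1+n^{\varphi_\tau(a)}d^2 .
$$

By (16), this forces $n^{\varphi(a)}d^2\lesssim1$. Hence $[\mathbf x]\lesssim1$, and w.h.p. $d\le n^{-c}$. The nearest source $g_i$ then lies above $a_*$ and has $\varphi(s_i)=\varphi(a)+o(1)$.

Align the signs as before. Put $\mathbf z=\mathbf x-\mathbf x_i$ and $\mu=\min\{\tau,\varphi(a)\}$. By (21) and (22),

$$
\|C^{-1}\mathbf x\|^2\lesssim n^{-\tau},\qquad\|C^{-1}\mathbf z\|^2\lesssim n^{-\mu}.
$$

We claim that

$$
[\mathbf z]^2+n^{\varphi(a)}d^2\lesssim n^{-\mu}. \tag{23}
$$

If $d\le1/n$, this follows from (17), because $\mu\le\varphi(a)\le1$. If $d>1/n$, then (20) and (17) give, for each fixed $0<\delta<1$,

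$$
[\mathbf z]^2\gtrsim n^{\varphi(a)}d^2,\qquad[\mathbf z]_\delta^2\lesssim n^{\varphi_\delta(a)}d^2 .
$$

If we had $[\mathbf z]^2\ge n^\delta\|C^{-1}\mathbf z\|^2$, the filter $C^{-1}\mathbf z$ would give $[\mathbf z]_\delta^2\ge[\mathbf z]^2/2$. This contradicts the last display and (16). Since $\delta$ is arbitrary, $[\mathbf z]^2\lesssim\|C^{-1}\mathbf z\|^2$, and (23) follows.

*Step 3: the depth selected by the threshold.* Suppose that $\varphi(a)<\tau-\epsilon$, so that $\mu=\varphi(a)$. Let $w=C^{-1}\mathbf x=C^{-1}\mathbf x_i+C^{-1}\mathbf z$. By (21), (23) and $\|w\|^2\lesssim n^{-\tau}$,

$$
w^\top(C_{-i}+n^\epsilon I)w\lesssim n^{-\varphi(a)}.
$$

Lemma 6.5 and (16) then give $(w^\top\mathbf x_i)^2\lesssim n^{\varphi_\epsilon(a)-\varphi(a)}\le n^{-c}$. However,

$$
w^\top\mathbf x_i=[\mathbf x_i]^2+O([\mathbf x_i][\mathbf z])=1/\gamma_i+o_p(1).
$$

This contradiction shows that $\varphi(a)\ge\tau-\epsilon$. Since $\epsilon$ is arbitrary, (23) holds with $\mu$ replaced by $\tau$. This proves the bound on $d(g)$.

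*Step 4: time-courses.* We have $C^{1/2}w(g)=\xi/\|\xi\|^2$ with $\xi=C^{-1/2}\mathbf x$, and similarly for $g_i$. The two vectors $\xi$ have norms bounded away from zero and are at distance $[\mathbf z]$. Hence

$$
\|C^{1/2}(w(g)-w(g_i))\|^2\le K[\mathbf z]^2\lesssim n^{-\tau}.
$$

Combining this with Proposition 3.1 and the proof of Theorem 3.2(i) gives

$$
\mathrm{MSE}(g)\lesssim n^{-\tau}+n^{-\alpha}+n^{-\varphi(s_i)}\lesssim n^{-\tau}.
$$

This completes the proof. ∎

**Proof of Corollary 4.1.** As in Lemma 6.4, w.h.p. the source locations are at least $L^{-2}$ apart. By Theorem 3.3(ii), w.h.p. every location in $D_n(\tau)$ is within $n^{-\tau/2}$ of a source. The clusters therefore correspond to distinct sources, and for each $\epsilon>0$, w.h.p.

$$
\#\{i:\varphi(s_i)\ge\tau+\epsilon\}\le\hat k(\tau)\le\#\{i:\varphi(s_i)\ge\tau-\epsilon\}.
$$

If $\tau<1-\sqrt{\kappa/\kappa_c}=\varphi(\rho_0)$, both bounds equal $k$ for small $\epsilon$. In general, $\varphi$ takes the value $\tau$ at most once, so the law of large numbers gives the stated limit. Finally, $\{\varphi>\tau\}$ increases to $\{\varphi>0\}$ as $\tau\downarrow0$, and this set has $F$-measure $1-F(a_*)$. ∎
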